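# Simpler Truthful Mechanisms for Multi-Objective Optimization with a Constant Number of Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an optimization problem with a constant number of budget constraints, in which each element belongs to a selfish (generalized single-minded) agent. Grandoni, Krysta, Leonardi, and Ventre proved that a pseudo-polynomial algorithm for the exact version of the problem yields a truthful FPTAS that violates each budget by a factor of at most $1+\varepsilon$. The FPTAS is probabilistically truthful if the exact algorithm is Monte-Carlo. Their proof composes infinitely many bitonic algorithms.

We give a short, self-contained proof. Each solution is rounded up on a power-of-two grid determined by its own largest element. Rounded values are then monotone in the declarations, and the mechanism solves a single rounded problem exactly.

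The same rounding gives their PTAS for such problems when the feasible solutions form an independence system. A related argument gives a deterministic truthful PTAS for minimum spanning tree with one budget and arbitrary rational lengths, which they left open. As in their work, payments are critical values, so in minimization problems they are guaranteed to be finite only for agents that some feasible solution avoids.

**Key words.** truthful mechanisms, monotone algorithms, multi-objective optimization, approximation schemes, Lagrangian relaxation

**AMS subject classifications.** 68W25, 90C27, 91B26

## 1. Introduction

Let $\mathcal S\subseteq 2^{\mathcal U}$ be a family of *solutions* over a ground set $\mathcal U=\{e_1,\dots,e_m\}$, and let $k\ge1$ be a constant. Each element $e$ has a rational *cost* $\ell_0(e)>0$ and rational *lengths* $\ell_1(e),\dots,\ell_k(e)\ge0$. We write $w(S)=\sum_{e\in S}w(e)$ for any function $w$ on $\mathcal U$. Given rational budgets $B_i>0$, the problem is

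$$
\mathit{best}\ \ \ell_0(S)\qquad\text{s.t.}\qquad S\in\mathcal S,\qquad \ell_i(S)\succeq_i B_i\ \ (i=1,\dots,k), \tag{$\mathcal P$}
$$

where $\mathit{best}$ is $\max$ or $\min$, and each $\succeq_i$ is $\ge$ or $\le$. The relation $\succeq_0$ is $\ge$ for maximization and $\le$ for minimization. A solution that meets all budgets is *feasible*. One example is *budgeted minimum spanning tree* (BMST), which asks for a cheapest spanning tree subject to one upper bound on its length.

The cost and lengths of an element are known only to the agent who owns it. An agent may declare any cost, but cannot deliver better lengths than her true ones. A mechanism chooses a solution and payments from the declarations. It is *truthful* if an honest declaration is a dominant strategy for every agent.

A *multi-criteria FPTAS* runs in time polynomial in the input size and $1/\varepsilon$. Any solution it returns meets each budget up to a factor $1+\varepsilon$. If $\mathcal P$ is feasible, it returns a solution whose cost is worse than the optimum by a factor of at most $1+\varepsilon$. The *exact version* of $\mathcal P$ asks, for positive integer weights $\varphi$ and a target $B$, whether some $S\in\mathcal S$ has $\varphi(S)=B$. It has a pseudo-polynomial algorithm for spanning trees [4], for instance, and a Monte-Carlo one for perfect matchings [14].

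The main theorem of Grandoni, Krysta, Leonardi, and Ventre [8, Theorem 1.1] turns any such algorithm into a truthful multi-criteria FPTAS. This paper gives a simpler proof of it.

### 1.1. Related Work

Rounding to a grid is the classical route to an FPTAS [10]. Papadimitriou and Yannakakis [15] combined it with exact algorithms to construct approximate Pareto sets, packing several rounded objectives into one weight. We use their encoding.

For single-minded agents, truthfulness follows from monotonicity [12, 5]. Ordinary rounding need not be monotone, because one declaration can change the grid for everybody. Briest, Krysta, and Vöcking [5] therefore try all power-of-two scales, and combine the results using the *bitonicity* of Mu'alem and Nisan [13]. The proof in [8] follows this plan, as does the later FPTAS of Chen et al. [7] for a covering problem. Chekuri and Gamzu [6] introduced *loser-independence*: a loser who improves her bid either wins or leaves the outcome unchanged. Our Lemma 2.3 is an elementary observation in the same spirit.

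The closest earlier simplification that we know is due to Babaioff, Dobzinski, and Ron [3]. For multi-unit auctions they use one grid, determined by the largest declared value, and restore monotonicity by giving the top bidders a bonus. Their error is measured against that largest value, which in an auction is a lower bound on the optimum. In $\mathcal P$ the largest cost can far exceed the optimum. For multi-unit auctions with a constant number of goods, Krysta, Telelis, and Ventre [11] truthfully obtain optimal welfare while exceeding supplies by a factor $1+\varepsilon$.

Two of our approximation arguments are adapted from earlier work. The walk through Lagrangian-optimal trees in Section 4 is due to Ravi and Goemans [16]. In Section 5 we guess valuable elements and drop a few others to create slack, as in [9, 8].

### 1.2. Our contributions

All results concern the agents of [8], defined in Section 2, and include exact computation of the payments. These are the critical values used in [8]. In a minimization problem they can be infinite for a *monopolist*, an agent contained in every feasible solution. One must either exclude monopolists or allow such payments. Section 2 shows that no mechanism avoids this choice.

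**Rounding each solution on its own grid.** Sections 2 and 3 prove the main theorem from first principles.

**Theorem 1.1.** *Let $k$ be constant, and suppose that the exact version of $\mathcal P$ has a pseudo-polynomial algorithm $\mathcal A$.*

*(a) If $\mathcal A$ is deterministic, then $\mathcal P$ has a deterministic truthful multi-criteria FPTAS.*

*(b) If $\mathcal A$ is Monte-Carlo, then $\mathcal P$ has a probabilistically truthful multi-criteria FPTAS. More precisely, for any $\eta\in(0,1)$, with probability at least $1-\eta$ its random bits define a mechanism that is truthful and meets the guarantees on all declarations. The running time is also polynomial in $\log(1/\eta)$.*

We attach the grid to the solution being evaluated, so an agent has no effect on solutions that avoid her. Within a solution, increasing a number can only replace the grid by a subgrid, and rounding *up* to a subgrid can only increase the result. Monotonicity follows from these two facts.

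This removes from the proof in [8] the family of gap problems, the bitonicity analysis, the composition theorem, and the comparison with an ideal algorithm that solves infinitely many subproblems. One rounding rule replaces four. We also do not need to assume that elements can be discarded from an instance. We have not tried to optimize the exponent of the running time.

**A family of greedy trees.** For BMST with no budget violation, [8, Theorem 1.2] gives a universally truthful Las Vegas PTAS and derandomizes it for integer lengths. The case of arbitrary lengths is left open there. Section 4 settles it, with no perturbation of the costs.

**Theorem 1.2.** *BMST with one budget and arbitrary nonnegative rational lengths has a deterministic truthful PTAS that respects the budget.*

**Independence systems.** In Section 5 we leave the lengths of a few elements unrounded and recover [8, Theorem 1.3].

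**Theorem 1.3.** *Under the hypotheses of Theorem 1.1, suppose that the feasible solutions form an independence system, that is, a nonempty family closed under taking subsets. If $\mathcal A$ is deterministic, then $\mathcal P$ has a truthful PTAS that respects all budgets. If $\mathcal A$ is Monte-Carlo, this holds in the sense of Theorem 1.1(b).*

## 2. Preliminaries and Notation

Throughout, $\varepsilon\in(0,1]$ is rational, and $OPT$ is an optimal feasible solution when one exists. The *first* set in a family is the one with the lexicographically smallest incidence vector. Powers of two may have negative exponents.

The *type* of agent $f$ is $(\ell_0(f),\dots,\ell_k(f))$, and she *wins* if $f$ is in the output. Agents are *generalized single-minded* [5, 8]. A loser has utility $0$. A winner who declared some length strictly better than her true one, in the sense of $\succeq_i$, has utility $-\infty$. Any other winner has utility $\ell_0(f)-p$ in a maximization problem, where she pays $p$, and $p-\ell_0(f)$ in a minimization problem, where she receives $p$.

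**Definition 2.1.** Agent $f$ *improves* if she changes her declaration so that $\bar\ell_i(f)\succeq_i\ell_i(f)$ for $i=0,\dots,k$, while all other declarations stay fixed. An algorithm is *monotone* if a winner who improves remains a winner.

Fix the other declarations, and let $f$ declare the length vector $a$. Her *critical value* $\theta(a)$ is the supremum of her winning costs for minimization, and their infimum for maximization. Here $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The next lemma is standard [12, 5].

**Lemma 2.2.** *A monotone algorithm is truthful when the payment of each winner is her critical value.*

*Proof.* Consider minimization, and let the true type be $(c,a)$. By monotonicity, an honest agent wins if $c<\theta(a)$ and loses if $c>\theta(a)$. Her utility is thus $\max\{0,\theta(a)-c\}$. Another declaration $(c',a')$ can give positive utility only if it wins and $a'$ is nowhere better than $a$. Monotonicity then gives $\theta(a')\le\theta(a)$, so its utility $\theta(a')-c$ is no larger. For maximization, honesty gives $\max\{0,c-\theta(a)\}$, and the same argument gives $\theta(a')\ge\theta(a)$. ∎

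To compute payments, let the declared cost $x$ of $f$ vary with everything else fixed. We will exhibit rationals $\gamma,\Gamma>0$ of polynomial size with the following property.

> $(*)$ Whether $f$ wins is constant on each open interval between consecutive multiples of $\gamma$, and on $(\Gamma,\infty)$.

The critical value is then infinite or a multiple of $\gamma$. Binary search over the midpoints of these intervals finds it exactly with polynomially many runs of the algorithm.

Each of our algorithms is a *selection rule*. It defines a family of *candidates*, gives each a *score*, and returns the first candidate of best score. If there is no candidate, it reports infeasibility and nobody wins.

**Lemma 2.3.** *A selection rule is monotone if, whenever an agent $f$ improves,*

*(i) each old candidate containing $f$ remains a candidate, with a score at least as good; and*

*(ii) each candidate after the change that avoids $f$ was already a candidate, with the same score.*

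*Proof.* Suppose that the old output $S$ contains $f$. By (i), $S$ is still a candidate. By (ii), any candidate avoiding $f$ lost to $S$ before the change. Its score is the same, the score of $S$ is no worse, and ties are broken as before. So it loses to $S$ again. ∎

**A remark on monopolists.** In a minimization problem, if a feasible solution $S$ avoids $f$, then a $(1+\varepsilon)$-approximation has $\theta(a)\le(1+\varepsilon)\ell_0(S)$. Thus only monopolists can have infinite payments.

For them, finite payments are impossible in general. Take BMST on a single edge with budget $1$. The agent must win with every type $(c,1)$ and lose with type $(1,3)$, even under a multi-criteria guarantee. Truthfulness forces the same payment for all types $(c,1)$. If payments are finite, an agent with large $c$ prefers to declare $(1,3)$.

## 3. Exact Algorithms and a Monotone Rounding

In this section we prove Theorem 1.1. Algorithm $\mathcal A$ is deterministic until the final proof.

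### 3.1. Algorithm

Let $N=\lceil m/\varepsilon\rceil$. For $w:\mathcal U\to\mathbb Q_{\ge0}$ and $S\subseteq\mathcal U$, let $\max_S w$ be the largest value of $w$ on $S$, with $\max_\emptyset w=0$. Define

$$
\delta_w(S)=\frac{2^{\lfloor\log_2\max_S w\rfloor}}{N},\qquad\qquad
\widehat w(S)=\sum_{e\in S}\delta_w(S)\left\lceil\frac{w(e)}{\delta_w(S)}\right\rceil .
$$

If $\max_S w=0$, we set $\delta_w(S)=1$, so that $\widehat w(S)=0$. Let $\widehat B_i=B_i$ if $\succeq_i$ is $\ge$, and $\widehat B_i=(1+\varepsilon)B_i$ otherwise. The algorithm in Figure 1 solves the rounded problem exactly.

> `round`$(\mathcal P,\varepsilon)$
>
> **R1:** The candidates are the solutions $S\in\mathcal S$ with $\widehat\ell_i(S)\succeq_i\widehat B_i$ for $i=1,\dots,k$.
>
> **R2:** Return the first candidate with the best score $\widehat\ell_0(S)$.

*Fig. 1. Algorithm* `round`*. Lemma 3.2 provides its implementation.*

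### 3.2. Analysis

**Lemma 3.1.** *For all $S\subseteq\mathcal U$ and nonnegative $w,v$:*

*(a) $w(S)\le\widehat w(S)\le w(S)+\varepsilon\max_S w\le(1+\varepsilon)w(S)$.*

*(b) If $w\le v$ on $S$, then $\widehat w(S)\le\widehat v(S)$.*

*Proof.* We may assume $\max_S w>0$. Each of at most $m$ terms is rounded up by less than $\delta_w(S)\le(\varepsilon/m)\max_S w$, which gives (a).

In (b), $\delta_v(S)$ is an integer multiple of $\delta_w(S)$. So the term of $e$ in $\widehat v(S)$ is a multiple of $\delta_w(S)$ that is at least $w(e)$. The term of $e$ in $\widehat w(S)$ is the least such multiple. ∎

Given nonnegative functions $w_0,\dots,w_k$, call $(\widehat w_0(S),\dots,\widehat w_k(S))$ the *profile* of $S$.

**Lemma 3.2.** *In time polynomial in the input size and $1/\varepsilon$, one can compute a list of solutions that includes the first solution of every profile occurring in $\mathcal S$.*

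*Proof.* For $H\subseteq\mathcal U$ with $|H|\le k+1$, let

$$
\mathcal U_H=\{e:\ w_i(e)\le\max\nolimits_H w_i\ \text{ for all } i\}.
$$

Put $a_i(e)=\lceil w_i(e)/\delta_{w_i}(H)\rceil\in\{0,\dots,2N\}$ on $\mathcal U_H$, and $a_i(e)=0$ elsewhere. For each $H$ and each $z\in\{0,\dots,2mN\}^{k+1}$, we list the first $S\in\mathcal S$, if any, with

$$
H\subseteq S\subseteq\mathcal U_H,\qquad a_i(S)=z_i\quad(i=0,\dots,k). \tag{3.1}
$$

A set satisfying (3.1) has the same maxima as $H$, so its profile is $(\delta_{w_i}(H)z_i)_i$. Every solution satisfies some system (3.1): let $H$ consist of one of its largest elements for each $w_i$, with $H=\emptyset$ for the empty solution. Hence the first solution of a profile is also the first solution of one of these polynomially many systems.

It remains to solve (3.1). For $J\subseteq\mathcal U_H$, the condition $H\subseteq S\subseteq J$ amounts to the equations $|S\cap H|=|H|$ and $|S\setminus J|=0$. To make the weights below positive, we also impose $|S|=s$, trying each $s\in\{0,\dots,m\}$. Together with $a_i(S)=z_i$, this gives $k+4$ additive equations whose sides are nonnegative integers below $M=2mN+1$. Read as digits in base $M$, they form a single equation $\varphi(S)=B$, with weights and target below $M^{k+4}$.

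Thus $\mathcal A$ decides whether (3.1) has a solution inside $J$. If there is one for $J=\mathcal U_H$, scan $e_1,\dots,e_m$ and delete each from $J$ whenever a solution survives. The final $J$ is the first solution. ∎

**Lemma 3.3.** *Algorithm* `round` *is a multi-criteria FPTAS.*

*Proof.* Take $w_i=\ell_i$. Candidacy and score depend only on the profile, so the output is the first solution of its profile. We find it by scanning the list of Lemma 3.2.

By Lemma 3.1(a), every feasible solution is a candidate, and every candidate meets each budget up to a factor $1+\varepsilon$. In particular $OPT$ is a candidate. For minimization, the output $S$ therefore satisfies

$$\ell_0(S)\le\widehat\ell_0(S)\le\widehat\ell_0(OPT)\le(1+\varepsilon)\ell_0(OPT).$$

For maximization, $(1+\varepsilon)\ell_0(S)\ge\widehat\ell_0(S)\ge\widehat\ell_0(OPT)\ge\ell_0(OPT)$. ∎

**Lemma 3.4.** *Algorithm* `round` *is monotone.*

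*Proof.* Let $f$ improve. Solutions avoiding $f$ keep their profiles. For solutions containing $f$, no coordinate of the profile gets worse, by Lemma 3.1(b). Apply Lemma 2.3. ∎

*Proof of Theorem 1.1.* Lemmas 2.2, 3.3, and 3.4 give part (a), once we check $(*)$ for computing the payments. Let $P$ be the largest power of two with $2P\le\min_e\ell_0(e)$, and put $\gamma=P/N$ and $\Gamma=2\ell_0(\mathcal U)$. Now vary the cost $x$ of $f$. The candidates do not change.

Suppose that $x$ stays strictly between consecutive multiples of $\gamma$. It then crosses no power of two that is at least $P$. So every set with largest cost at least $P$ keeps its grid size, which is a multiple of $\gamma$, and hence keeps its score. The only other nonempty set is $\{f\}$, when $x<P$. Its score lies in $(0,2P)$, above that of $\emptyset$ and below all others. Thus the ranking of the sets does not change. For $x>\Gamma$, every set containing $f$ has a larger score than every set avoiding $f$. This proves $(*)$.

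For part (b) we use Adleman's union-bound argument [1]. Whatever the declarations, every call to $\mathcal A$ concerns the same family $\mathcal S$ and has weights and target below $M^{k+4}$. Hence at most $Q=M^{(k+4)(m+1)}$ different queries can ever arise. Reduce the error probability of $\mathcal A$ to $\eta/Q$ by $O(\log(Q/\eta))$ repetitions, and use the same random string for every query. With probability at least $1-\eta$, this string answers all $Q$ queries correctly. In that event the output and payments are those analyzed in part (a), on all declarations at once. In particular, honesty is dominant with high probability, which is probabilistic truthfulness [2, 8]. ∎

## 4. Greedy Orders and Budgeted Minimum Spanning Tree

Here $\mathcal U=E$ is the edge set of a connected graph, and we write $c=\ell_0$, $\ell=\ell_1$, and $L=B_1$. Given an order of the edges, its *greedy tree* consists of the edges whose endpoints are not connected by earlier edges. This is the tree built by Kruskal's algorithm, so it has minimum weight when the edges are sorted by weight.

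**Lemma 4.1.** *Suppose that moving an edge $f$ earlier in the order changes the greedy tree from $T$ to $\bar T$. Then the trees differ by at most one exchange of edges, and they coincide if $f\in T$ or $f\notin\bar T$.*

*Proof.* No edge other than $f$ loses a predecessor, so $\bar T\subseteq T\cup\{f\}$. Both claims follow because $|\bar T|=|T|$. ∎

### 4.1. Algorithm

Let $h=\lceil1/\varepsilon\rceil$. Consider a set $F\subseteq E$ with $|F|\le h$, reals $C\ge0$ and $\lambda>0$, and an index $j\in\{0,\dots,m\}$. Put $b(e)=0$ for $e\in F$. For $e\notin F$, put $b(e)=1$ if $c(e)\le C$, and $b(e)=2$ otherwise. Let $T(F,C,\lambda,j)$ be the greedy tree when the edges $e_i$ are sorted in increasing lexicographic order of the keys

$$
\bigl(\,b(e_i),\ \ c(e_i)+\lambda\ell(e_i),\ \ \pm\ell(e_i),\ \ i\,\bigr),
$$

with sign $+$ for $i\le j$ and $-$ for $i>j$. As $j$ grows, the tie-breaking changes one edge at a time from favoring long edges to favoring short ones.

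> `tree`$(\mathcal P,\varepsilon)$
>
> **T1:** The candidates are the trees $T(F,C,\lambda,j)$ of length at most $L$, over all $F,C,\lambda,j$.
>
> **T2:** Return the first candidate of minimum cost.

*Fig. 2. Algorithm* `tree`*. The parameter ranges do not depend on the declarations.*

### 4.2. Analysis

For edges $e,e'$ of different lengths, let $\lambda_{ee'}$ be the solution of $c(e)+\lambda\ell(e)=c(e')+\lambda\ell(e')$. The positive values $\lambda_{ee'}$ cut $(0,\infty)$ into open intervals. Let $\Lambda$ consist of these values and one rational point of polynomial size from each interval.

**Lemma 4.2.** *Algorithm* `tree` *is a PTAS that respects the budget.*

*Proof.* For fixed $F,C,j$, the order of the edges is constant on each interval. It therefore suffices to try $\lambda\in\Lambda$ and $C\in\{0\}\cup\{c(e):e\in E\}$, which takes $O(m^{h+4})$ greedy computations. All candidates are feasible by definition.

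Suppose that $OPT$ exists. If $|OPT|\le h$, the choice $F=OPT$ makes it a candidate. Otherwise let $F$ consist of its $h$ costliest edges, and let $C=\min_{e\in F}c(e)\le\varepsilon c(OPT)$.

The edges with $b\le1$ include $OPT$. Hence each tree $T=T(F,C,\lambda,j)$ consists of $F$ and edges of cost at most $C$, and it minimizes $c+\lambda\ell$ among all such trees. In particular,

$$
c(T)+\lambda\ell(T)\le c(OPT)+\lambda\ell(OPT)\le c(OPT)+\lambda L. \tag{4.1}
$$

List these trees for $(\lambda,j)\in\Lambda\times\{0,\dots,m\}$ in lexicographic order. Increasing $j$ by one moves at most one edge, so by Lemma 4.1 it causes at most one exchange. For consecutive $\lambda<\lambda'$ in $\Lambda$, the pairs $(\lambda,m)$ and $(\lambda',0)$ give the same tree. Indeed, both sort the edges as the keys $(b,c+\mu\ell,i)$ do, for any $\mu\in(\lambda,\lambda')$.

The initial tree of the list satisfies (4.1) for all small $\lambda>0$, so it costs at most $c(OPT)$. The final tree satisfies (4.1) for all large $\lambda$, so it is feasible. Let $T$ be the earliest feasible tree in the list. If it is the initial tree, it is optimal. Otherwise its predecessor has length above $L$, and so costs less than $c(OPT)$ by (4.1). The exchange leading to $T$ adds an edge outside $F$, whose cost is at most $C$. Thus the candidate $T$ costs at most $(1+\varepsilon)c(OPT)$. ∎

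**Lemma 4.3.** *Algorithm* `tree` *is monotone.*

*Proof.* Fix $F,C,\lambda,j$, and let $f$ improve to a different declaration. Then $b(f)$ does not increase, $c(f)+\lambda\ell(f)$ strictly decreases, and all other keys stay fixed. So $f$ can only move earlier. Let $T$ and $\bar T$ be the old and new greedy trees.

If $f\in T$, then $\bar T=T$ by Lemma 4.1, and the cost and length of this tree do not increase. If $f\notin\bar T$, then again $\bar T=T$, and its cost and length are unchanged. This gives both conditions of Lemma 2.3. ∎

*Proof of Theorem 1.2.* By Lemmas 2.2, 4.2, and 4.3, only $(*)$ remains. Put $\Gamma=2c(E)$, and vary the cost $x$ of $f$. For $x>\Gamma$, Lemma 4.2 shows that $f$ wins exactly when feasible trees exist and all contain $f$. This does not depend on $x$.

With the lengths fixed, the family of edge orders depends only on how the costs compare with each other, and how the numbers $\lambda_{ee'}$ compare with each other and with $0$. These quantities are affine in $x$, so the candidates change only at $O(m^4)$ computable rational values of $x$. Between these values, the output can change only where the costs of two trees cross. There $x$ is an integer combination of the other costs. We may therefore take $1/\gamma$ to be the product of the denominators of the $O(m^4)$ values and of the other costs. ∎

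## 5. A PTAS for Independence Systems

Assume the hypotheses of Theorem 1.3. The empty set is feasible and the budgets are positive, so all budgets are upper bounds. For minimization the empty set is optimal, and we therefore consider maximization. Let $h=\lceil k/\varepsilon\rceil$. The algorithm differs from `round` only in its candidates.

> `isround`$(\mathcal P,\varepsilon)$
>
> **I1:** A solution $S\in\mathcal S$ is a candidate if it has a *witness*: a set $F\subseteq S$ with $|F|\le h$ and $\ell_i(F)+\widehat\ell_i(S\setminus F)\le B_i$ for $i=1,\dots,k$.
>
> **I2:** Return the first candidate maximizing $\widehat\ell_0(S)$.

*Fig. 3. Algorithm* `isround`*.*

**Lemma 5.1.** *For fixed $\varepsilon$,* `isround` *runs in polynomial time and returns a feasible solution of cost at least $\frac{1-\varepsilon}{1+\varepsilon}\ell_0(OPT)$.*

*Proof.* For each $F$ with $|F|\le h$, apply Lemma 3.2 after setting the lengths of the elements of $F$ to zero. The profile of $S$ then consists of $\widehat\ell_0(S)$ and the numbers $\widehat\ell_i(S\setminus F)$. If $F$ is a witness for the output, then any solution $S'$ with the same profile is a candidate of equal score, with witness $F\cap S'$. So the output is the first solution of its profile and appears in one of the lists. We test each listed solution for candidacy by trying all witnesses.

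Every candidate is feasible by Lemma 3.1(a). By the same lemma, it suffices to exhibit a candidate of cost at least $(1-\varepsilon)\ell_0(OPT)$. If $|OPT|\le h$, then $OPT$ is its own witness. Otherwise let $F$ consist of its $h$ costliest elements, and let $g_i$ maximize $\ell_i$ on $OPT\setminus F$. The set $S=OPT\setminus\{g_1,\dots,g_k\}$ belongs to $\mathcal S$, and Lemma 3.1(a) gives

$$
\ell_i(F)+\widehat\ell_i(S\setminus F)\le\ell_i(S)+\varepsilon\ell_i(g_i)\le\ell_i(OPT)\le B_i .
$$

Thus $S$ is a candidate. Each $g_i$ costs at most $\ell_0(OPT)/h$, so $\ell_0(S)\ge(1-\varepsilon)\ell_0(OPT)$. ∎

**Lemma 5.2.** *Algorithm* `isround` *is monotone.*

*Proof.* The candidacy and score of $S$ depend only on the declarations of its elements. When one of them improves, every witness remains a witness and the score does not decrease, by Lemma 3.1(b). Apply Lemma 2.3. ∎

As in Section 3, the score is $\widehat\ell_0$, the candidates do not depend on the costs, and $\mathcal A$ is called only through Lemma 3.2. The arguments for $(*)$ and for the Monte-Carlo case in the proof of Theorem 1.1 therefore apply unchanged. Together with Lemmas 2.2, 5.1, and 5.2, they prove Theorem 1.3.

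## References

[1] L. Adleman. Two theorems on random polynomial time. In *FOCS*, pages 75–83, 1978.

[2] A. Archer, C. H. Papadimitriou, K. Talwar, and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics*, 1(2), 2003.

[3] M. Babaioff, S. Dobzinski, and S. Ron. On the computational complexity of mechanism design in single-crossing settings. arXiv:2305.13247, 2023.

[4] F. Barahona and W. R. Pulleyblank. Exact arborescences, matchings and cycles. *Discrete Applied Mathematics*, 16(2):91–99, 1987.

[5] P. Briest, P. Krysta, and B. Vöcking. Approximation techniques for utilitarian mechanism design. *SIAM J. Computing*, 40(6):1587–1622, 2011.

[6] C. Chekuri and I. Gamzu. Truthful mechanisms via greedy iterative packing. In *APPROX*, 2009. arXiv:0906.2466.

[7] J. Chen, D. Ye, S. Ji, Q. He, Y. Xiang, and Z. Liu. A truthful FPTAS mechanism for emergency demand response in colocation data centers. In *INFOCOM*, 2019. arXiv:1901.02978.

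[8] F. Grandoni, P. Krysta, S. Leonardi, and C. Ventre. Utilitarian mechanism design for multiobjective optimization. *SIAM J. Computing*, 43(4):1263–1290, 2014.

[9] F. Grandoni and R. Zenklusen. Approximation schemes for multi-budgeted independence systems. In *ESA*, pages 536–548, 2010.

[10] O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM*, 22(4):463–468, 1975.

[11] P. Krysta, O. Telelis, and C. Ventre. Mechanisms for multi-unit combinatorial auctions with a few distinct goods. *J. Artificial Intelligence Research*, 53:721–744, 2015.

[12] D. Lehmann, L. O'Callaghan, and Y. Shoham. Truth revelation in approximately efficient combinatorial auctions. *J. ACM*, 49(5):577–602, 2002.

[13] A. Mu'alem and N. Nisan. Truthful approximation mechanisms for restricted combinatorial auctions. *Games and Economic Behavior*, 64(2):612–631, 2008.

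[14] K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. In *STOC*, pages 345–354, 1987.

[15] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, pages 86–92, 2000.

[16] R. Ravi and M. X. Goemans. The constrained minimum spanning tree problem. In *SWAT*, pages 66–75, 1996.
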